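# Non-Additive Cost Configuration Over Unexpanded Decision Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

A configurator can enforce a cost bound in time linear in a *multi-valued decision diagram* (MDD), provided that the cost of each solution is a sum of edge labels. Other cost functions are normally handled by expanding the diagram, which can increase its size exponentially. In this paper we determine, up to a polylogarithmic factor, how accurately an arbitrary cost function can be represented with no expansion at all.

The answer depends on only four solutions at a time. Let $\delta$ be the largest change in combined cost when two paths trade segments. For every MDD with $n$ variables and $m$ edges, we prove that the best edge labeling has worst-case error between $\delta/4$ and $O(\delta\log^7 n\log^2 m)$. Finding the labels is an offline task that may take exponential time, while online queries remain linear. We show that factors of order $\log n$ and $\log m$ are each necessary in the worst case, and that the upper bound fails for d-DNNF circuits. Finally, we classify the fixed Boolean encodings of a finite domain. Additive costs can be processed over DNNFs in polynomial time if the codewords form a *Sidon set*, and the task is NP-hard otherwise.

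## 1. Introduction

In interactive configuration, a user assigns variables one at a time and should be offered only values that lead to an acceptable solution. Andersen, Hadzic, and Pisinger (2010) showed how to include a cost bound in this interaction. The feasible solutions are compiled offline into an MDD, an additive cost is written on its edges, and two shortest path computations give the *weighted valid domains* (`wCVD`).

Many costs, such as prices with package discounts, are not additive. For these, Andersen et al. split nodes until the cost can again be written on edges. They observe that the resulting growth depends on how far the cost is from additive and can be exponential, and they leave better treatment of such costs as future work. This raises a basic question: which cost functions can a given diagram carry, at least approximately, without growing?

There is one evident obstruction. Suppose that two paths meet at several nodes and trade some of the segments in between. The new pair uses the same edges as the old pair, so every labeling gives both pairs the same total. If the true totals differ by $\delta$, some label sum is wrong by at least $\delta/4$.

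Our main result, Theorem 5, is that **this is the only obstruction, up to a polylogarithmic factor**. It holds for every MDD and every real-valued cost function. For unconstrained Boolean variables, a statement of this kind is the theorem of Kalton and Roberts (1983) on nearly additive set functions, which has a constant factor. For general diagrams we know of no earlier bound better than the elementary $(n-1)\delta$. The difficulty is that two paths in a wide diagram may meet only once, so they cannot be mixed freely. We show that a suitable random path remains locally unpredictable even when distant nodes on it are known. This bounds the best error $\varepsilon$ by a polylogarithmic multiple of $\sqrt{\varepsilon\delta}$, and the theorem follows.

The case $\delta=0$ answers a second question of Andersen et al. (2010, Section 7.1): how should finite domains be encoded so that costs can be processed over d-DNNFs? Theorem 11 gives a complete dichotomy for fixed injective encodings.

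Section 2 introduces notation. Section 3 proves the main theorem, and Section 4 establishes its limits. Section 5 treats encodings. We discuss related work in Section 6 and conclude in Section 7.

## 2. Preliminaries

### 2.1 Decision Diagrams and Labelings

**Definition 1 (MDD)** *An MDD $M$ has node layers $V_0=\{r\},V_1,\ldots,V_n=\{\mathbf 1\}$ and edge layers $E_1,\ldots,E_n$. An edge in $E_i$ leads from $V_{i-1}$ to $V_i$ and carries a value of $x_i$. Edges leaving the same node carry distinct values, and every edge lies on a path from $r$ to $\mathbf 1$.*

We assume $n\ge2$ and write $m$ for the number of edges. Isomorphic nodes need not be merged. A *path* $p=(p_1,\ldots,p_n)$ runs from $r$ to $\mathbf 1$ unless stated otherwise. The value sequences of the paths form the solution set $Sol$. A *cost function* is any map $c:Sol\to\mathbb R$, and $\|c\|=\max_p|c(p)|$.

**Definition 2 (Labeling error)** *A labeling $\ell$ assigns a real number to each edge, and $\ell(p)=\sum_i\ell(p_i)$. The labeling error of $c$ is $\varepsilon_M(c)=\min_\ell\|c-\ell\|$.*

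We use a standard form of linear programming duality. If $\mathcal H$ is a linear space of functions on paths that contains the constants, then

$$\min_{g\in\mathcal H}\|c-g\|=\tfrac12\max_{\mu,\nu}\,(\mathbb E_\mu c-\mathbb E_\nu c),\tag{1}$$

where $\mu,\nu$ range over pairs of distributions that give equal expectations to every function in $\mathcal H$. For labelings, this means that $\mu$ and $\nu$ use each edge with the same probability.

### 2.2 Exchanges

**Definition 3 (Exchange, defect)** *Four sequences $(p,q;p',q')$ form an exchange if $\{p_i,q_i\}=\{p'_i,q'_i\}$ as multisets for every $i$. The defect $\delta_M(c)$ is the maximum of*

$$|c(p)+c(q)-c(p')-c(q')|$$

*over exchanges of four paths, read as sequences of edges. The same maximum over exchanges of four solutions, read as sequences of values, is denoted $\delta_{Sol}(c)$.*

Clearly $\delta_M(c)\le\delta_{Sol}(c)$, and the latter depends on neither the diagram nor the variable ordering. Subtracting a labeling from $c$ leaves $\delta_M(c)$ unchanged. Hence $\varepsilon_M(c)\ge\delta_M(c)/4$.

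## 3. Cost Labeling Over MDDs

We first give the elementary upper bound. We then develop two tools, a regularization of the cost function and an estimate for random paths, and combine them.

### 3.1 A Linear Bound

**Proposition 1** *A labeling with error at most $(n-1)\delta_M(c)$ can be computed from $2m$ values of $c$.*

**Proof 1** For each node $u$, fix a path $L_u$ from $r$ to $u$ and a path $R_u$ from $u$ to $\mathbf 1$. For $e:u\to v$, put $\ell(e)=c(L_ueR_v)-c(L_uR_u)$, omitting the second term if $u=r$. If $p$ visits $v_0,\ldots,v_n$, then

$$c(p)-\ell(p)=\sum_{i=2}^n\big[c(p_1\cdots p_iR_{v_i})-c(p_1\cdots p_{i-1}R_{v_{i-1}})-\ell(p_i)\big].$$

Each bracket is the cost difference of an exchange. ∎

This argument only swaps tails at a single node. Such swaps cannot give a sublinear bound.

**Example 1** *Take $n$ unconstrained Boolean variables, and let $c$ count the indices $i$ with $x_i\ne x_{i+1}$. A tail swap changes the combined cost by at most $2$. However, the two constant strings and the two alternating strings form an exchange in the one-node-per-layer MDD, so its labeling error is at least $(n-1)/2$.* ◇

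### 3.2 Separating Windows

From now on we assume $n=2^h$. Appending layers with a single edge achieves this. It at most doubles $n$ and $m$, and it changes neither the defect nor the labeling error.

A *window of level* $k\in\{0,\ldots,h\}$ is an interval $J=[a,b]=[j2^k,(j+1)2^k]\subseteq[0,n]$ with integer $j$. The edges $p_i$ with $a<i\le b$ are *inside* $J$, and the others are *outside*.

Given a function $g$ and a path $p$, consider all paths that agree with $p$ outside $J$. Let $F_J(p)$ be the maximum minus the minimum of $g$ over these paths. Let $\Delta_J(p)$ be the defect of $g$ restricted to these paths. Both quantities depend only on the edges of $p$ outside $J$.

**Lemma 2** *Let $\delta=\delta_M(c)$. There is a function $g$ with $\|c-g\|\le h\delta/2$ and $\delta_M(g)\le(2h+1)\delta$ such that, for every path $p$ and every level $k$,*

$$\sum_{J\text{ of level }k}F_J(p)\le2\|g\|,\qquad \sum_{J\text{ of level }k}\Delta_J(p)\le\delta_M(g).\tag{2}$$

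**Proof 2** The *context* of a window $J$ on a path consists of the nodes visited at the endpoints of all windows containing $J$, including $J$ itself. Let $\mathcal H$ consist of the sums $\sum_i g_i$ in which $g_i$ depends only on $p_i$ and the context of $[i-1,i]$.

Given a distribution $\mu$ on paths, define $\mu_k$ as follows. Process the windows of level greater than $k$ from the top down, drawing the middle node of each from $\mu$ conditioned on the context of that window. Then fill the windows of level $k$ independently, each from $\mu$ conditioned on its context. By induction, every context that occurs has positive probability under $\mu$. We have $\mu_h=\mu$. Moreover, $\mu_0$ is determined by the expectations that $\mu$ gives to functions in $\mathcal H$.

For $k\ge1$, draw $p$ from $\mu_k$. Draw $q$ as a conditionally independent copy of $p$, given the nodes at the endpoints of all windows of level $k-1$. Obtain $p',q'$ by trading the left halves of all windows of level $k$. Given the shared nodes, the halves of $p'$ are independent, and each follows $\mu$ conditioned on its own context. Thus $p'$ has law $\mu_{k-1}$, and so does $q'$. It follows that

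$$|\mathbb E_{\mu_k}c-\mathbb E_{\mu_{k-1}}c|\le\delta/2.$$

If $\mu$ and $\nu$ agree on $\mathcal H$, then $\mu_0=\nu_0$, and therefore $\mathbb E_\mu c-\mathbb E_\nu c\le h\delta$. By (1), some $g\in\mathcal H$ has $\|c-g\|\le h\delta/2$. Its defect is at most $\delta+4\|c-g\|\le(2h+1)\delta$.

Now fix the nodes of $p$ at the endpoints of the windows of level $k$. On paths through these nodes, each $g_i$ depends on the inside of only one such window. Hence $g$ is a sum of functions of the separate windows. Maximizing in all windows at once, and then minimizing, gives the first inequality in (2). For the second, choose in each window an exchange attaining $\Delta_J(p)$, oriented so that its difference is nonnegative. Concatenating these gives a single exchange with difference $\sum_J\Delta_J(p)$. ∎

The function $g$ is used only in the analysis and is never stored.

### 3.3 Switching Chains

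**Definition 4 (Switching chain)** *A switching chain with $N$ states is a finite, possibly inhomogeneous Markov chain $X_0,Y_1,X_1,\ldots,Y_n,X_n$ with the following properties.*

1. *$X_0$ and $X_n$ are constant, and each $X_i$ takes at most $N$ values.*
2. *$X_i$ determines a node of $V_i$ and $Y_i$ determines an edge of $E_i$. Together these form a path $p$.*
3. *For $0<i<n$ there are signs $\xi_i=\xi_i(Y_i,X_i)$ and $\zeta_i=\zeta_i(X_i,Y_{i+1})$. Given any value of $X_i$, each sign is either identically $0$ or uniform on $\{-1,1\}$.*

The definition is symmetric under reversing the chain. We write $\Lambda=\ln(nN)$. The next lemma says that the state at the end of a window reveals little about the signs inside it.

**Lemma 3** *Let $H=[a,b]$ be a window, and put $\alpha_i^H=\mathbb E[\xi_i\mid X_a,X_i]$ for $a<i<b$. If $W\in[0,w]$ depends only on the edges outside $H$, then*

$$\mathbb E\Big[W\sum_{a<i<b}(\alpha^H_i)^2\Big]\le2\Lambda\,\mathbb E[W]+2w/n.$$

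**Proof 3** Fix a pair of values $(u,v)$ of $(X_a,X_b)$ with positive probability. Let $Q$ be the law of $(X_b,Y_b,\ldots,X_a)$ given $X_b=v$, and let $Q'$ be $Q$ conditioned on $X_a=u$. The relative entropy of $Q'$ with respect to $Q$ is

$$I(u,v)=-\ln\Pr[X_a=u\mid X_b=v].$$

Reveal the chain from right to left. Once $X_i$ is revealed, $\xi_i$ has mean $0$ under $Q$ and mean $\alpha_i^H$ under $Q'$. By Pinsker's inequality, revealing $Y_i$ contributes at least $(\alpha_i^H)^2/2$ to the relative entropy. The chain rule gives

$$\mathbb E\Big[\sum_{a<i<b}(\alpha_i^H)^2\;\Big|\;X_a,X_b\Big]\le2I,\qquad I=I(X_a,X_b).$$

Given $X_a$ and $X_b$, the inside of $H$ is independent of $W$. The quantity in the lemma is therefore at most

$$2\mathbb E[WI]\le2\Lambda\,\mathbb E[W]+2w\,\mathbb E[(I-\Lambda)^+].$$

Finally, $\Pr[I>x]\le Ne^{-x}$, so $\mathbb E[(I-\Lambda)^+]\le Ne^{-\Lambda}=1/n$. ∎

**Lemma 4** *If $g$ satisfies (2), then every switching chain with $N$ states satisfies*

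$$\sum_{i=1}^{n-1}\big|\mathbb E[g(p)\xi_i\zeta_i]\big|\le2h^2(4\Lambda+3)\sqrt{\|g\|\,\delta_M(g)}.$$

**Proof 4** *Decomposing the signs.* Fix $i$, and let $2^{k_0}$ be the largest power of two dividing $i$. For $k_0<k\le h$, let $J_k(i)=[a_k,b_k]$ be the window of level $k$ with $i$ in its interior.

Let $\mathcal L_k$ be the $\sigma$-algebra generated by $X_i$ and the chain up to $X_{a_k}$. Put $\alpha_{i,k_0}=\xi_i$, and for $k>k_0$ put

$$\alpha_{i,k}=\mathbb E[\xi_i\mid\mathcal L_k]=\mathbb E[\xi_i\mid X_{a_k},X_i],\qquad A_{i,k}=\alpha_{i,k-1}-\alpha_{i,k}.$$

The $\mathcal L_k$ decrease with $k$, and $\alpha_{i,h}=0$. Hence

$$\xi_i=\sum_{k>k_0}A_{i,k},\qquad\mathbb E[A_{i,k}\mid\mathcal L_k]=0.$$

Symmetrically, let $\mathcal R_l$ be generated by $X_i$ and the chain from $X_{b_l}$ onward. We obtain $\zeta_i=\sum_{l>k_0}B_{i,l}$ with $\mathbb E[B_{i,l}\mid\mathcal R_l]=0$. Sums below range over the indices for which their terms are defined.

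*A weighted estimate.* Fix a level $k\ge1$. For each window $J$ of this level, let $W_J\ge0$ depend only on the edges outside $J$, and suppose that $\sum_JW_J\le w$ on every path. We claim that

$$\sum_i\mathbb E\big[A_{i,k}^2W_{J_k(i)}\big]\le(4\Lambda+3)w.\tag{3}$$

Condition on $\mathcal L_k$ and on the chain to the right of $X_i$. This fixes $W_{J_k(i)}$, and the conditional mean of $\alpha_{i,k-1}$ is $\alpha_{i,k}$. Therefore

$$\mathbb E[A_{i,k}^2W_{J_k(i)}]\le\mathbb E[\alpha_{i,k-1}^2W_{J_k(i)}].$$

The midpoint of a window $J$ contributes at most $\mathbb E[W_J]$. Every other interior index $i$ is interior to a half $H$ of $J$, and then $\alpha_{i,k-1}=\alpha_i^H$. By Lemma 3, the whole window contributes at most $(1+4\Lambda)\mathbb E[W_J]+4w/n$. There are at most $n/2$ windows, which proves (3). The same bound holds for $B$.

*Bounding one product.* Fix $i$ and $k\le l$, and abbreviate $A=A_{i,k}$ and $B=B_{i,l}$. Let $P$ and $R$ be the parts of the chain to the left and right of $X_i$. We write $PR$ for the path they determine.

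Let $P'$ be a conditionally independent copy of $P$ given $\mathcal L_k$, and let $R'$ be one of $R$ given $\mathcal R_l$. Take $(P,P')$ and $(R,R')$ to be independent given $X_i$. Put

$$\Gamma=g(PR)-g(P'R)-g(PR')+g(P'R').$$

The conditional mean of $A$ given $\mathcal L_k,P',R,R'$ is zero, and symmetrically for $B$. The last three terms of $\Gamma$ therefore have mean zero after multiplication by $AB$, so $\mathbb E[g(p)AB]=\mathbb E[\Gamma AB]$.

We bound $\Gamma$ in two ways. Replacing $P$ by $P'$ changes only edges inside $J_k(i)$. Also, the four paths form an exchange and agree outside $J_l(i)$. Hence

$$|\Gamma|\le F_{J_k(i)}(PR)+F_{J_k(i)}(PR'),\qquad|\Gamma|\le\Delta_{J_l(i)}(PR).$$

Given $X_i$, the pair $(P,R')$ has the same law as $(P,R)$. The Cauchy–Schwarz inequality now gives

$$|\mathbb E[\Gamma AB]|\le\sqrt{\mathbb E[A^2|\Gamma|]\;\mathbb E[B^2|\Gamma|]}\le\sqrt{2\,\mathbb E[A^2F_{J_k(i)}(p)]\;\mathbb E[B^2\Delta_{J_l(i)}(p)]}.$$

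*Summing.* Sum over $i$ and apply Cauchy–Schwarz again. By (2) and (3),

$$\sum_i|\mathbb E[g(p)A_{i,k}B_{i,l}]|\le2(4\Lambda+3)\sqrt{\|g\|\,\delta_M(g)}.$$

The case $k>l$ follows by reversing the chain. There are at most $h^2$ pairs $(k,l)$. ∎

### 3.4 A Polylogarithmic Bound

**Theorem 5** *There is an absolute constant $C$ such that, for every MDD $M$ with $n\ge2$ variables and $m$ edges and every cost function $c$,*

$$\tfrac14\,\delta_M(c)\;\le\;\varepsilon_M(c)\;\le\;C\,\delta_M(c)\log^7n\,\log^2m.$$

**Proof 5** The lower bound was noted in Section 2.2. Write $\varepsilon=\varepsilon_M(c)$ and $\delta=\delta_M(c)$. After subtracting an optimal labeling, we may assume $\|c\|=\varepsilon$.

By (1), there are distributions $\mu,\nu$ with equal edge probabilities and $\mathbb E_\mu c-\mathbb E_\nu c=2\varepsilon$. By Carathéodory's theorem, we may assume that each is supported on at most $m+2$ paths. Take $g$ from Lemma 2. Let $N=3(m+2)^2$, and let $T$ be the right-hand side of Lemma 4.

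*An interpolation.* For $\lambda\in[0,1]$, generate paths $Y_1,\ldots,Y_n$ as follows. Draw $Y_1$ from $\mu$. At layer $i$, do one of two things:

- With probability $1-\lambda$, *keep*: put $Y_{i+1}=Y_i$.
- With probability $\lambda$, *redraw*: draw $Y_{i+1}$ from $\mu$ conditioned on visiting the same node of $V_i$ as $Y_i$.

Every $Y_i$ has law $\mu$. Let $p_i$ be the $i$-th edge of $Y_i$. These edges form a path $p$, and we put $G(\lambda)=\mathbb E[g(p)]$.

We have $G(0)=\mathbb E_\mu g$. At $\lambda=1$, the path leaves each node by an edge chosen in proportion to its probability under $\mu$. Thus $G(1)$ depends only on the edge probabilities. The expectation is affine in the redraw probability of each separate layer, so for $0<\lambda<1$,

$$G'(\lambda)=\sum_{i=1}^{n-1}\big(\mathbb E[g\mid\text{redraw at }i]-\mathbb E[g\mid\text{keep at }i]\big).\tag{4}$$

*Realizing it as a switching chain.* Introduce a third mode, *switch*, with the following joint law of $(Y_i,Y_{i+1})$. Draw a node of $V_i$ according to $\mu$. Draw independent paths $y^+,y^-$ from $\mu$ conditioned on that node. Draw independent uniform signs $\xi_i,\zeta_i$, and put $Y_i=y^{\xi_i}$ and $Y_{i+1}=y^{\zeta_i}$. Equal signs give the law of keep, and unequal signs give the law of redraw.

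Let $\tau=\min\{\lambda,1-\lambda\}$. Using switch, redraw and keep with probabilities $2\tau$, $\lambda-\tau$ and $1-\lambda-\tau$ therefore produces the same process $Y$.

For $0<i<n$, let $X_i$ record the mode together with $(y^+,y^-)$, the node, or the kept path, respectively. In every mode, $Y_i$ and $Y_{i+1}$ have law $\mu$ and are independent given $X_i$. These joint laws thus define a Markov chain, to which we add constant states $X_0$ and $X_n$.

Set both signs to zero unless the mode is switch and $y^+\ne y^-$. When $y^+=y^-$, the signs had no influence on $p$, so this does not change their correlation with $g(p)$. We now have a switching chain with $N$ states, and (4) becomes

$$G'(\lambda)=-2\sum_i\mathbb E[g\,\xi_i\zeta_i\mid\text{switch at }i]=-\frac1\tau\sum_i\mathbb E[g\,\xi_i\zeta_i].$$

Lemma 4 gives $|G'(\lambda)|\le T/\tau$. Each conditional expectation in the middle sum is also one quarter of an average of exchange differences. Hence $|G'(\lambda)|\le n\delta_M(g)/2$.

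*Integrating.* We use the second bound where $\tau<1/(2n)$ and the first bound elsewhere. This gives

$$|G(0)-G(1)|\le2T\ln n+\delta_M(g)/2\le2hT+\delta_M(g)/2.$$

The same estimate holds for $\nu$, with the same value of $G(1)$. Since $\|c-g\|\le h\delta/2$ and $\delta_M(g)\le(2h+1)\delta$, we obtain

$$2\varepsilon\le(3h+1)\delta+4hT.$$

If $\varepsilon\le(3h+1)\delta$, we are done. Otherwise $\varepsilon\le4hT$ and $\|g\|\le\varepsilon+h\delta/2\le2\varepsilon$. Using $\delta_M(g)\le3h\delta$, we get

$$\varepsilon\le8h^3(4\Lambda+3)\sqrt{6h\varepsilon\delta}.$$

Hence $\varepsilon\le384\,h^7(4\Lambda+3)^2\delta$. As $\Lambda=O(\log m)$, the theorem follows. ∎

The proof never uses the values on the edges. After subdividing edges, it therefore applies to the source-to-sink paths of any directed acyclic graph.

### 3.5 Computing Valid Domains

**Corollary 6** *For every MDD $M$ and cost function $c$, there is a labeling with the following property, where $\eta=O(\delta_M(c)\log^7n\log^2m)$. For every bound $K$, it supports a backtrack-free interaction using $O(m)$ arithmetic operations per query. Every solution of cost at most $K$ is reachable, and every reachable solution costs at most $K+\eta$.*

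**Proof 6** Take an optimal labeling $\ell$, with error $\varepsilon$. Given a partial assignment, delete the edges that contradict it. Compute the shortest $\ell$-distances $U[\cdot]$ from the root and $D[\cdot]$ to the terminal, as in Andersen et al. (2010). Offer the value of an edge $e:u\to v$ whenever $U[u]+\ell(e)+D[v]\le K+\varepsilon$.

These are the exact valid domains of the fixed set $\{p:\ell(p)\le K+\varepsilon\}$. This set contains $\{p:c(p)\le K\}$ and is contained in $\{p:c(p)\le K+2\varepsilon\}$. ∎

The labeling solves a linear program with $m+1$ variables and two constraints per solution. For integer costs, it can be chosen with bit length polynomial in $m$ and $\log(2+\|c\|)$. We make no claim that it can be found in polynomial time. Indeed, when $c$ is available only through evaluations, error $o(\delta\sqrt{n/\log n})$ requires superpolynomially many of them even for unconstrained Boolean variables (Chierichetti, Das, Dasgupta, & Kumar, 2015).

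## 4. Limits of Cost Labeling

### 4.1 Dependence on the Number of Variables

A logarithmic loss is unavoidable even if labelings are replaced by arbitrary data structures of polynomial size.

**Proposition 7** *For infinitely many $n$, there is an MDD over $n$ Boolean variables, with at most two nodes per layer, that has the following property. Any scheme that represents every cost function with $\delta_{Sol}(c)\le2$ to within error less than $\frac18\log_2n$ needs at least $2^{n^{1/4}}$ bits for some such function.*

**Proof 7** Let $s\ge2$ be a power of two, $d=s^2$ and $n=d^2$. The solutions are the words $x\in\mathbb F_d^d$, with each symbol written as a block of $d$ bits containing a single one. Two nodes per layer suffice. An exchange of bit strings is also an exchange of words.

Let $\mathcal C$ be the set of evaluation vectors of polynomials of degree less than $s$. It has $d^s$ words, and any two agree in fewer than $s$ positions.

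Fix $Z\subseteq\mathcal C$. A set of positions is *admissible* for $x$ if it is a singleton, or if $x$ agrees on it with some word of $Z$. For a set $S$ of positions, define

$$c_{Z,S}(x)=\min_{\mathcal P}\sum_{A\in\mathcal P}\frac{|A|}{d}\log_2\frac d{|A|},$$

where $\mathcal P$ ranges over partitions of $S$ into admissible sets. This depends only on the restriction of $x$ to $S$. Let $c_Z$ be the function obtained when $S$ contains all positions.

Splitting every part along $S$ preserves admissibility and adds at most one bit of entropy. Hence

$$c_Z\le c_{Z,S}+c_{Z,\bar S}\le c_Z+1.$$

Every exchange trades the symbols on some set $S$, so $\delta_{Sol}(c_Z)\le2$.

Now $c_Z=0$ on $Z$, whereas $c_Z\ge\log_2(d/s)=\frac14\log_2n$ on $\mathcal C\setminus Z$. A representation with the stated accuracy therefore determines $Z$. Some $Z$ then requires $d^s\ge2^{n^{1/4}}$ bits. ∎

### 4.2 Dependence on the Size

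**Proposition 8** *For every $n\ge4$, there are an MDD with $\log m=\Theta(n)$ and a cost function with $\delta_M(c)\le2$ and $\varepsilon_M(c)\ge(n-3)/2$.*

**Proof 8** Put $k=n-2$, and take the butterfly network with $k+1$ copies of $\{0,1\}^k$ as layers. At step $j$, each node has a *straight* edge, which keeps its name, and a *cross* edge, which flips bit $j$. Join a root to the whole first layer and the whole last layer to a terminal. Give all edges distinct values. Let $c$ count the pairs of consecutive butterfly edges that are of different kinds.

Two butterfly nodes are joined by at most one path. The butterfly nodes shared by two paths therefore form a single common stretch. Every nontrivial exchange is thus a tail swap at one node, and $\delta_M(c)\le2$.

Choose the first butterfly node and the kind of the first edge uniformly and independently. Continuing with the same kind gives cost $0$, and alternating gives cost $k-1$. The two distributions have equal edge probabilities, so (1) applies. ∎

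### 4.3 Representations With Conjunction Nodes

A *smooth DNNF* is a circuit with leaves $x_i=a$, in which the children of an $\wedge$-node use disjoint sets of variables and the children of an $\vee$-node use the same set. It is a *d-DNNF* if the children of each $\vee$-node have disjoint solution sets (Darwiche & Marquis, 2002).

A *certificate* starts at the root and takes all children of each $\wedge$-node and one child of each $\vee$-node that it reaches. Certificates play the role of paths. A labeling values a certificate by the sum of its edge labels plus a global constant. Theorem 5 does not extend to this setting.

**Proposition 9** *For every power of two $n\ge4$, there are a smooth d-DNNF of size $O(n^3)$ over $n$ finite-domain variables and a cost function with $\delta_{Sol}(c)\le4$, such that every labeling of this circuit has error at least $n$.*

**Proof 9** Index the variables by $i\in\mathbb F_n$. A solution has $x_i=(ai+b,\sigma_i)$ for some line $(a,b)\in\mathbb F_n^2$ and arbitrary signs $\sigma_i\in\{-1,1\}$. The circuit is

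$$\bigvee_{a,b}\bigwedge_i\gamma_{i,ai+b},\qquad\gamma_{i,v}=[x_i=(v,1)]\vee[x_i=(v,-1)],$$

where the nodes $\gamma_{i,v}$ are shared. Let $s:\mathbb F_n\to\{-1,1\}$ take each value equally often, and put $c(x)=s(a)\sum_i\sigma_i$.

A line that agrees at every position with one of two given lines must equal one of them. An exchange therefore preserves the pair of lines. If the lines coincide, the combined cost is unchanged. Otherwise signs can be traded at no more than one position, which changes it by at most $4$.

Choose a uniform line. Setting every $\sigma_i=s(a)$ gives cost $n$, and setting every $\sigma_i=-s(a)$ gives cost $-n$. Each point lies on one line of each slope, so both distributions use every circuit edge with the same probability. Any labeling has the same expectation under both, and hence has error at least $n$. ∎

## 5. Encoding Finite Domains

Although approximate labeling fails for DNNFs, exact labeling survives.

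**Lemma 10** *If $\delta_{Sol}(c)=0$, then every smooth DNNF for $Sol$ has an exact labeling. It can be computed in polynomial time from evaluations of $c$.*

**Proof 10** For a node $u$, let $Sol(u)$ be its set of solutions over its own variables. Choose $a_u\in Sol(u)$ from the bottom up, combining the choices of the children at $\wedge$-nodes.

Call an assignment $b$ to the remaining variables a *completion* of $u$ if $ab\in Sol$ for every $a\in Sol(u)$. One is found by following a route from the root to $u$ and satisfying the siblings at its $\wedge$-nodes. Put

$$c_u(a)=c(ab)-c(a_ub).$$

Since the defect is zero, this does not depend on the completion $b$.

At a leaf, $c_u=0$. At an $\wedge$-node, changing the children one at a time shows that $c_u$ is the sum of their functions. If $v$ is a child of an $\vee$-node $u$, then $c_u(a)=c_v(a)+c_u(a_v)$ for $a\in Sol(v)$.

Label each such edge $(u,v)$ with $c_u(a_v)$ and all other edges with $0$. With the global constant $c(a_r)$, every certificate receives its true cost. ∎

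Now let $enc:D\to\{0,1\}^k$ be an injective encoding. Its image is a *Sidon set* if, for codewords added as integer vectors, $a+b=a'+b'$ implies $\{a,b\}=\{a',b'\}$.

**Theorem 11** *Fix $enc$. Consider Boolean DNNFs all of whose models encode assignments in $D^n$, together with integer costs $\sum_ic_i(x_i)$. If the image of $enc$ is a Sidon set, then `wCVD` can be answered in polynomial time. Otherwise it is NP-hard to decide whether some solution costs at most $K$. This holds even for ordered BDDs with two nodes per layer, when the bit ordering is part of the input.*

**Proof 11** Suppose the image is a Sidon set. In any exchange of encoded solutions, the pair of values of each $x_i$ is preserved. Every additive cost therefore has defect zero as a function of the bits.

Eliminate constants and smooth the circuit in polynomial time, and apply Lemma 10. To test a value under a partial assignment, give infinite cost to the contradicted leaves. Then evaluate the labeled circuit with $\min$ at $\vee$-nodes and $+$ at $\wedge$-nodes.

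Otherwise, take codewords with $a+b=a'+b'$ and $\{a,b\}\ne\{a',b'\}$. The positions where $a$ and $b$ differ split into two nonempty sets $S_1,S_2$, according to whether $a'$ agrees with $b$ or with $a$. For $s,t\in\{0,1\}$, let $e(s,t)$ be $a$ with $S_1$ flipped if $s=1$ and $S_2$ flipped if $t=1$. These are exactly our four codewords.

We reduce from Max-Cut. For each graph edge $uv$, introduce a variable restricted to these four codewords. Give $e(s,t)$ cost $1$ if $s=t$ and cost $0$ otherwise. Allocate the bits $S_1$ of this variable to $u$ and the bits $S_2$ to $v$.

Order all bits by the vertex to which they are allocated, with the constant bits last. Two nodes per layer suffice to require that all bit groups of a vertex are flipped or that none is. Solutions then correspond to cuts, and the cost is the number of uncut edges. ∎

The direct encoding is a Sidon set, whereas the usual log encoding is not one for $|D|\ge4$. Logarithmic length is nevertheless possible. The classical code $x\mapsto(x,x^3)$ over a binary field is a Sidon set with $2\lceil\log_2|D|\rceil$ bits (Lindström, 1969). Asymptotically, every binary Sidon set needs at least $1.73\log_2|D|$ bits (Cohen, Litsyn, & Zémor, 2001).

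## 6. Related Work

**Costs Over Compiled Representations.** Wilson (2005) and Andersen et al. (2010) represent non-additive costs exactly by refining the diagram. Le Berre, Lonca, and Marquis (2014) show that optimization over compiled forms is mostly intractable beyond linear objectives. Theorem 11 locates the corresponding boundary for encodings.

**Linearization.** Çela, Klinz, Lendl, Woeginger, and Wulf (2023) characterize when a quadratic or higher-order path cost on an acyclic graph is exactly a sum of edge weights. Their local condition amounts to invariance under tail swaps. The case $\delta=0$ of Proposition 1 should be credited to this line of work, and Lemma 10 adapts the idea to circuits. Theorem 5 is a robust counterpart. Example 1 shows that it requires a different local condition.

**Approximate Additivity.** The theorem of Kalton and Roberts (1983) was revisited from a computational viewpoint by Chierichetti et al. (2015) and by Feige, Feldman, and Talgam-Cohen (2020). These works concern unconstrained sets. The use of entropy in Proposition 7 follows Ribe's (1979) example of a nearly additive function that is far from linear.

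**Random Paths.** The halving argument in Lemma 2 is related to the logarithmic mixing of populations under crossover (Rabani, Rabinovich, & Sinclair, 1998). Lemma 3 is a version of the entropy method for random walks, as used for example by Benjamini, Duminil-Copin, Kozma, and Yadin (2015).

## 7. Conclusions and Future Work

We showed that an MDD can carry any cost function with an error that exceeds its four-path lower bound by at most a polylogarithmic factor. Conjunction nodes destroy this property. In the exact case they do no harm, and this led to a dichotomy for Boolean encodings.

Theorem 5 is an asymptotic result, and with our constants it improves on Proposition 1 only for very large $n$. Our lower bounds leave open whether the true factor is $O(\log m)$. It also remains open whether labels of polylogarithmic quality can be found in polynomial time when the cost is given explicitly as a sum of terms of bounded arity.
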